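# The Price of Orthogonality in Joint Schur Decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two ways of fitting a joint eigenstructure to a set of $d\times d$ matrices: diagonalization by an invertible matrix, and triangularization by an orthogonal one. If a matrix with condition number $\kappa$ diagonalizes the set up to a squared residual $\varepsilon^2$, its QR factor may leave a triangularization residual of $\kappa^2\varepsilon^2$. We show that reordering its columns always reduces this to $\min\{d-1,\ \mathrm e(1+2\ln\kappa)\}\,\varepsilon^2$. The bound is non-asymptotic and involves neither eigengaps nor the number of matrices. It is optimal up to a constant over the complex numbers, and up to a constant and the replacement of $d$ by $d/\ln d$ over the reals.

## 1. Introduction

Tensor decomposition, source separation and harmonic retrieval can all be reduced to estimating the joint eigenstructure of noisy matrices $\hat M_1,\dots,\hat M_N$. The direct formulation minimizes

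$$\mathscr J(Z)=\sum_{k}\|\mathrm{off}(Z^{-1}\hat M_kZ)\|^2 \tag{1}$$

over all invertible matrices $Z$ (see, e.g., Troedsson et al., 2024). The joint Schur approach (Haardt & Nossek, 1998; Colombo & Vlassis, 2016a) avoids this noncompact domain by minimizing

$$\mathscr L(U)=\sum_{k}\|\mathrm{low}(U^*\hat M_kU)\|^2 \tag{2}$$

over orthogonal matrices $U$.

Without noise, the QR factorization turns a zero of (1) into a zero of (2). With noise, the same step can multiply the residual by $\kappa(Z)^2$, and the perturbation bounds of Colombo & Vlassis (2016a;b) contain a factor $\kappa(Z)^4$. This suggests that the orthogonal problem fits poorly just when the factors are far from orthogonal, which is the case it was designed for. We ask whether this is so: *if the matrices are nearly diagonalizable in the sense of (1), how large can the minimum of (2) be?*

Our answer has three parts. (1) The loss is at most logarithmic in $\kappa(Z)$ in every dimension, and at most $d-1$ for every $\kappa(Z)$. (2) Both rates are attained, up to one logarithm of $d$ in the real case. (3) The exact triangularizers, which earlier analyses treat alike, differ in stability: for the best one, the inverse of the Gauss-Newton matrix is of order $\kappa(Z)^2$ rather than $\kappa(Z)^4$. The main tool is a correlation inequality for nested determinantal samples.

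**Notation.** Matrices are over $\mathbb F=\mathbb R$ or $\mathbb C$, and ‘orthogonal’ means unitary when $\mathbb F=\mathbb C$. We write $\mathrm{off}(A)$, $\mathrm{low}(A)$ and $\mathrm{tril}(A)$ for the off-diagonal part, the strictly lower part, and the lower part including the diagonal. The Frobenius and spectral norms are $\|A\|$ and $\|A\|_2$, $\kappa(A)=\|A\|_2\|A^{-1}\|_2$, and $\preceq$ is the semidefinite order. The standard basis vectors are $\mathbf e_i$, the columns of $Z$ are $z_i$, and $G=Z^*Z$. For $S\subseteq[d]=\{1,\dots,d\}$, $G_S$ is the principal submatrix, $P_S$ is the orthogonal projector onto $\mathrm{span}\{z_i:i\in S\}$, and $P_S^\perp=I-P_S$.

## 2. Joint triangularization as an ordering problem

Consider matrices of the form

$$\hat M_k=Z(\Lambda_k+E_k)Z^{-1},\qquad \varepsilon^2=\sum_{k=1}^N\|E_k\|^2, \tag{3}$$

with $\Lambda_k$ diagonal and $E_k$ arbitrary. Every invertible $Z$ gives such a representation with $\varepsilon^2=\mathscr J(Z)$.

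The model also describes tensors whose noise is mixed together with the signal, as happens for the sample cumulants of a linear mixture. Let $\hat T=\sum_{abc}(\delta_{abc}+F_{abc})\,z_a\circ z_b\circ z_c$, with slices $\hat m_k$. Let $\zeta_k$ be the $k$th row of $Z$, and put $w=\sum_k\zeta_k$ and $F(v)=\sum_cF_{\cdot\cdot c}v_c$. Whenever the inverses exist, the observable matrices $\hat m_k(\sum_l\hat m_l)^{-1}$ of Colombo & Vlassis (2016a) satisfy (3) with

$$\Lambda_k=\mathrm{diag}(\zeta_k)\,\mathrm{diag}(w)^{-1},\qquad E_k=\big(F(\zeta_k)-\Lambda_kF(w)\big)\big(\mathrm{diag}(w)+F(w)\big)^{-1}.$$

These expressions do not contain $Z^{-1}$.

### 2.1. The price of orthogonality

For an ordering $\pi$ of $[d]$, let $U_\pi$ be obtained by Gram-Schmidt orthonormalization of $z_{\pi(1)},\dots,z_{\pi(d)}$. Each of these $d!$ matrices triangularizes every $Z\Lambda_kZ^{-1}$, so that

$$\mathscr L(U_\pi)=\sum_k\|\mathrm{low}(U_\pi^*ZE_kZ^{-1}U_\pi)\|^2\le\kappa(Z)^2\varepsilon^2 . \tag{4}$$

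Equality can occur, for instance with $Z=\mathrm{diag}(1,\kappa)$, a single $E=\mathbf e_2\mathbf e_1^*$, and the natural ordering.

We define the *price of orthogonality* $C_{\mathbb F}(d,\kappa)$ as the smallest constant such that

$$\min_U\mathscr L(U)\le C_{\mathbb F}(d,\kappa)\,\varepsilon^2$$

for all $N$ and all matrices (3) with $\kappa(Z)\le\kappa$.

### 2.2. Comparison theorems

The first theorem says that a suitable random ordering almost removes the amplification in (4), for all perturbations at once.

**Theorem 1.** *For every invertible $Z\in\mathbb F^{d\times d}$ there are random orderings $\pi$ and $\pi'$, whose laws depend only on $Z$, such that for every matrix $E$*

$$\mathbb E\,\|\mathrm{tril}(U_\pi^*ZEZ^{-1}U_\pi)\|^2\le \mathrm e\,(1+2\ln\kappa(Z))\,\|E\|^2, \tag{5}$$

$$\mathbb E\,\|\mathrm{low}(U_{\pi'}^*ZEZ^{-1}U_{\pi'})\|^2\le (d-1)\,\|E\|^2. \tag{6}$$

Write $\Gamma(d,\kappa)=\min\{d-1,\ \mathrm e(1+2\ln\kappa)\}$. The second theorem says that no other choice of $U$ does much better in the worst case.

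**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $d\ge2$ and $\kappa\ge1$,*

$$c\min\{d,\ 1+\ln\kappa\}\le C_{\mathbb C}(d,\kappa)\le\Gamma(d,\kappa),$$

$$c\min\{d/\ln d,\ 1+\ln\kappa\}\le C_{\mathbb R}(d,\kappa)\le\Gamma(d,\kappa).$$

*Moreover, $\sup_dC_{\mathbb C}(d,\kappa)\ge2\ln\kappa-8$ and $\sup_\kappa C_{\mathbb C}(d,\kappa)\ge(d-1)/4-8$.*

The ordering also affects the local geometry of (2). Put $T_k=U_\pi^*Z\Lambda_kZ^{-1}U_\pi$. The noiseless Gauss-Newton matrix $\mathscr T_\pi$ is defined on strictly lower triangular matrices $X$ by

$$\langle X,\mathscr T_\pi X\rangle=\sum_k\|\mathrm{low}(T_kX-XT_k)\|^2 .$$

**Corollary 3.** *Let $\gamma=\min_{r\ne r'}\sum_k|[\Lambda_k]_{rr}-[\Lambda_k]_{r'r'}|^2>0$. There is an ordering $\pi$, depending only on $Z$, with*

$$\|\mathscr T_\pi^{-1}\|_2\le d^2\,\Gamma(d,\kappa(Z))\,\frac{\kappa(Z)^2}{\gamma}.$$

*For $d=4$ and $\gamma=1$ there are instances with $\kappa(Z)\to\infty$ in which $\|\mathscr T_\pi^{-1}\|_2$ is $\Omega(\kappa(Z)^2)$ for every ordering and $\Omega(\kappa(Z)^4)$ for some ordering.*

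**Remarks.** The upper bounds in Theorem 2 follow by summing (5) or (6) over $k$. In particular, every set of matrices satisfies

$$\min_U\mathscr L(U)\le(d-1)\inf_Z\mathscr J(Z),$$

even when the infimum is approached only as $Z$ becomes singular. Any lower bound for the compact problem is therefore a lower bound for the noncompact one, up to the factor $d-1$.

Since (5) includes the diagonal, it also controls the eigenvalues read off from the triangular forms. For some ordering,

$$\mathscr L(U_\pi)+\sum_{k,j}\big|[U_\pi^*\hat M_kU_\pi]_{jj}-[\Lambda_k]_{\pi(j)\pi(j)}\big|^2\le\mathrm e\,(1+2\ln\kappa(Z))\,\varepsilon^2 .$$

This triangularizer is built from $Z$. We do not claim that a local method finds it, or that the global minimizer of (2) has an equally accurate diagonal. The lower bounds concern general sets (3), which need not come from a tensor.

### 2.3. Relation to earlier results

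**The perturbation analysis of Colombo & Vlassis (2016a;b).** That analysis is first order in the noise, requires an eigengap, and is uniform over the exact triangularizers. It rests on the estimate $\|\mathscr T_\pi^{-1}\|_2\le\sqrt{d(d-1)/2}\,\kappa(Z)^4/\gamma$. By Corollary 3, the exponent 4 is correct for the worst triangularizer of a general set, and the correct exponent for the best one is 2. We are not aware of an earlier comparison of the optimal values of (1) and (2).

**The column pivoting of Businger & Golub (1965).** Pivoted QR produces a triangular factor $\Delta R$, with $\Delta$ diagonal and decreasing and $R$ unit triangular with entries bounded by one. Conjugation by $\Delta$ contracts the lower part, so this ordering gives the price $\kappa(R)^2=2^{O(d)}$. The exponential loss does occur. On the matrix of Kahan (1966) with angle $\theta$, pivoting may keep the natural order, and $E=\mathbf e_d\mathbf e_1^*$ then produces the subdiagonal entry $\sin\theta\cos\theta\,(1+\cos\theta)^{d-3}$.

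**The volume sampling approach of Shah & Urschel (2026).** Sampling columns by squared volume goes back to Deshpande et al. (2006), and the existence of nested determinantal samples to Lyons (2003) and Borcea et al. (2009). Shah & Urschel use nested samples to show that every invertible matrix has a row ordering with polynomial growth in Gaussian elimination. Our proof of (6) uses the same device, together with an estimate for each sample that loses no factor of $d$. For (5), nestedness and the marginal laws do not suffice for our argument, and we construct a coupling with an additional correlation property. The construction borrows the induction on a pinned element from Feder & Mihail (1992) and the exponential clocks from the negative-fields localization of Chen & Eldan (2022).

## 3. A determinantal ordering of the eigenvectors

For $t>0$, define a probability law on the subsets of $[d]$ by

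$$\mu_t(S)=\frac{t^{|S|}\det G_S}{\det(I+tG)} .$$

Given a matrix $A$, put $\beta(X,Y)=\mathrm{Tr}(XAYA^*)$. This form is bilinear, it is nonnegative for $X,Y\succeq0$, and $\beta(P_S^\perp,P_{S'})=\|P_S^\perp AP_{S'}\|^2$.

### 3.1. A positively correlated coupling

We need the conditional versions of $\mu_t$. Fix disjoint sets $J,\Omega\subseteq[d]$ and condition on $J\subseteq S\subseteq J\cup\Omega$. Under this law, let $K_t=\mathbb EP_S$ and $p_i(t)=\Pr(i\in S)$ for $i\in\Omega$. Let $K_t^{i,1}$ and $K_t^{i,0}$ be the means of $P_S$ given in addition $i\in S$ and $i\notin S$, respectively. The following facts are standard; see Dereziński et al. (2020) for (7).

**Lemma 4.** *Let $Y$ have columns $y_i=P_J^\perp z_i$, $i\in\Omega$. Then*

$$K_t=P_J+I-(I+tYY^*)^{-1}. \tag{7}$$

*Moreover, $K_t^{i,1}\succeq K_t^{i,0}$, and $p_i(t)\in(0,1)$ is strictly increasing in $t$.*

*Proof.* For $R\subseteq\Omega$ we have $\det G_{J\cup R}=\det G_J\det(Y_R^*Y_R)$, and $P_{J\cup R}-P_J$ is the projector onto the range of $Y_R$. For Hermitian $B$,

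$$\sum_Rt^{|R|}\det\big(Y_R^*(I+xB)Y_R\big)=\det\big(I+t(I+xB)YY^*\big).$$

The logarithmic derivative at $x=0$ gives (7).

Now multiply $y_i$ by $\tau>0$. This changes no projector, and it multiplies the weight of the sets containing $i$ by $\tau^2$. The right side of (7) increases with $\tau$, and its limits at $0$ and $\infty$ are $K_t^{i,0}$ and $K_t^{i,1}$. Finally, the cofactor formula gives $1-p_i(t)=[(I+tY^*Y)^{-1}]_{ii}$, and $Y^*Y$ is positive definite. ∎

**Lemma 5.** *For $0<t<t'$ there is a coupling of $S\sim\mu_t$ and $S'\sim\mu_{t'}$ such that $S\subseteq S'$ and, for every matrix $A$,*

$$\mathbb E\,\beta(P_S^\perp,P_{S'})\le\beta(\mathbb EP_S^\perp,\ \mathbb EP_{S'}). \tag{8}$$

*Proof.* We prove the statement for all the conditional laws above, still denoted by $\mu_t$, by induction on $|\Omega|$. If $\Omega$ is empty, both sets equal $J$.

Otherwise, draw $S\sim\mu_t$. For a time $u\ge0$ and $i\in\Omega$, put

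$$s=t\mathrm e^{-u},\qquad p_i=p_i(s),\qquad p_i'=p_i(t'),\qquad h_i(u)=\frac{p_i(1-p_i')}{p_i'-p_i}.$$

Lemma 4 shows that $h_i(u)>0$. Given $S$, run independent Poisson clocks, one for each $i\in\Omega$, with rates $h_i(u)+\mathbf 1[i\in S]$. The probability of drawing $S$ and hearing no ring before time $u$ is

$$\mu_t(S)\,\mathrm e^{-u|S\cap\Omega|}\exp\Big(-\int_0^u\sum_ih_i\Big)=q(u)\,\mu_s(S),$$

where $q(u)$ does not depend on $S$.

Suppose that the first ring comes from clock $i$ at time $u$. Given $(u,i)$, the law of $S$ is proportional to $\mu_s(S)\,(h_i(u)+\chi)$, where $\chi=\mathbf 1[i\in S]$. The odds of $\chi=1$ are therefore

$$\frac{p_i\,(h_i+1)}{(1-p_i)\,h_i}=\frac{p_i'}{1-p_i'} . \tag{9}$$

Given $(u,i,\chi)$, the set $S$ has the law $\mu_s$ conditioned on $\chi$. This is a conditional law with free set $\Omega\setminus\{i\}$, so we may draw $S'\supseteq S$ from the coupling that the induction hypothesis provides for the parameters $s<t'$. If no clock ever rings, then $S=J$ almost surely, and we draw $S'\sim\mu_{t'}$ independently.

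Given $(u,i,\chi)$, the set $S'$ has the law $\mu_{t'}$ conditioned on $\mathbf 1[i\in S']=\chi$. By (9), its law given $(u,i)$ is exactly $\mu_{t'}$. The same holds when no clock rings, so $S'$ has the required marginal.

It remains to check (8). The induction hypothesis and (9) give

$$\begin{aligned}\mathbb E[\beta(P_S^\perp,P_{S'})\mid u,i]&\le p_i'\,\beta(I-K_s^{i,1},K_{t'}^{i,1})+(1-p_i')\,\beta(I-K_s^{i,0},K_{t'}^{i,0})\\&=\beta\big(\mathbb E[P_S^\perp\mid u,i],\,K_{t'}\big)-p_i'(1-p_i')\,\beta\big(K_s^{i,1}-K_s^{i,0},\ K_{t'}^{i,1}-K_{t'}^{i,0}\big).\end{aligned}$$

The subtracted term is nonnegative by Lemma 4. When no clock rings, the conditional expectation equals $\beta(P_J^\perp,K_{t'})$. The second argument is $K_{t'}$ in every case, so averaging proves (8). ∎

### 3.2. The logarithmic bound

*Proof of (5).* Let $A=ZEZ^{-1}$ and $\kappa=\kappa(Z)$, and set

$$n=\lfloor2\ln\kappa\rfloor+1,\qquad t_l=\kappa^{2l/n}/\|Z\|_2^2,\quad l=0,\dots,n .$$

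Then $t_{l+1}/t_l\le\mathrm e$. Composing the couplings of Lemma 5 as Markov kernels gives a chain

$$\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_n=[d],\qquad S_l\sim\mu_{t_l}\ \text{ for }0<l<n .$$

Every consecutive pair satisfies (8). For the first and last pairs this holds with equality, because one of the two sets is deterministic.

By (7) with $J=\emptyset$ and $\Omega=[d]$, we have $Z^*(I-K_t)Z=G(I+tG)^{-1}$ and $Z^{-1}K_tZ^{-*}=t(I+tG)^{-1}$. Hence

$$Z^*(\mathbb EP_{S_l}^\perp)Z\preceq t_l^{-1}I,\qquad Z^{-1}(\mathbb EP_{S_l})Z^{-*}\preceq t_lI .$$

These inequalities also hold for $l=0$ and $l=n$, since $t_n^{-1}I\preceq G\preceq t_0^{-1}I$. It follows from (8) that

$$\mathbb E\|P_{S_l}^\perp AP_{S_{l+1}}\|^2\le\mathrm{Tr}\Big(Z^*(\mathbb EP_{S_l}^\perp)Z\;E\;Z^{-1}(\mathbb EP_{S_{l+1}})Z^{-*}\,E^*\Big)\le\mathrm e\,\|E\|^2 .$$

Let $\pi$ list $S_1$, then $S_2\setminus S_1$, and so on. Suppose that $i\ge j$ and $\pi(j)\in S_{l+1}\setminus S_l$. Then column $j$ of $U_\pi$ lies in the range of $P_{S_{l+1}}$, and column $i$ lies in the range of $P_{S_l}^\perp$. Therefore

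$$\|\mathrm{tril}(U_\pi^*AU_\pi)\|^2\le\sum_{l=0}^{n-1}\|P_{S_l}^\perp AP_{S_{l+1}}\|^2,$$

and the right side has mean at most $n\,\mathrm e\,\|E\|^2$. ∎

### 3.3. The condition-free bound

Let $\nu_j$ be the law $\mu_1$ conditioned on $|S|=j$.

**Lemma 6.** *If $0<j<d$, $S\sim\nu_j$ and $A=ZEZ^{-1}$, then $\mathbb E\|P_S^\perp AP_S\|^2\le\|E\|^2$.*

*Proof.* Let $B^{[j]}$ be the derivative of $\wedge^j(I+xB)$ at $x=0$. In the basis indexed by the $j$-subsets $T$, its diagonal entries are $\sum_{a\in T}B_{aa}$. Its entry in row $T$ and column $(T\setminus\{a\})\cup\{b\}$ is $\pm B_{ab}$, for $a\in T$ and $b\notin T$. All other entries vanish.

Put $\xi_S=\wedge_{i\in S}z_i$. Using an orthonormal basis adapted to $P_S$, we find for every scalar $\alpha$

$$\|(A^{[j]}-\alpha I)\xi_S\|^2=\det G_S\,\big(\|P_S^\perp AP_S\|^2+|\mathrm{Tr}(P_SA)-\alpha|^2\big).$$

Let $Z=O\Sigma V^*$ be a singular value decomposition, and put $H=V^*EV$. Since $A^{[j]}(\wedge^jZ)=(\wedge^jZ)E^{[j]}$, the left sides sum over $S$ to $\|(\wedge^j\Sigma)(H^{[j]}-\alpha I)\|^2$. We expand this norm by rows and divide by $\sum_S\det G_S=\sum_T\prod_{a\in T}\Sigma_{aa}^2$, which gives

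$$\mathbb E\|P_S^\perp AP_S\|^2\le\mathbb E_T\Big[\sum_{a\in T,\,b\notin T}|H_{ab}|^2+\Big|\sum_{a\in T}H_{aa}-\alpha\Big|^2\Big]. \tag{10}$$

Here $T$ is a random $j$-subset with probability proportional to $\prod_{a\in T}\Sigma_{aa}^2$.

The first term in (10) is at most $\|\mathrm{off}(H)\|^2$. We choose $\alpha$ so that the mean of the second term is a variance. For $a\ne b$, the covariance of $\mathbf 1[a\in T]$ and $\mathbf 1[b\in T]$ is a positive multiple of $\eta_{j-2}\eta_j-\eta_{j-1}^2$, where the $\eta_i$ are the elementary symmetric polynomials of the other $d-2$ squared singular values. This is nonpositive by Newton's inequalities.

The covariance matrix of the indicators also has zero row sums and diagonal entries at most $1/4$. By Gershgorin's theorem its spectral norm is at most $1/2$. The variance is thus at most $\frac12\sum_a|H_{aa}|^2$, and (10) is at most $\|H\|^2=\|E\|^2$. ∎

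*Proof of (6).* The law $\mu_1$ is determinantal with kernel $G(I+G)^{-1}$, and hence strongly Rayleigh. For a strongly Rayleigh law, the conditional law given $|S|=j$ is stochastically dominated by the one given $|S|=j+1$, provided both events have positive probability (Borcea et al., 2009, Proposition 3.5 and Theorem 4.19). By Strassen's theorem there is a chain $S_1\subset\dots\subset S_d$ with $S_j\sim\nu_j$. The ordering $\pi'$ that it defines satisfies

$$\|\mathrm{low}(U_{\pi'}^*AU_{\pi'})\|^2\le\sum_{j=1}^{d-1}\|P_{S_j}^\perp AP_{S_j}\|^2,$$

and Lemma 6 completes the proof. ∎

### 3.4. The Gauss-Newton matrix

*Proof of Corollary 3.* Let $R$ be the triangular QR factor of the reordered $Z$, and reorder the $\Lambda_k$ accordingly, so that $T_k=R\Lambda_kR^{-1}$. On strictly lower triangular matrices define $\mathcal AY=\mathrm{low}(RYR^{-1})$. Conjugation by $R$ and commutation with $T_k$ both preserve upper triangular matrices. Hence

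$$\mathcal A^{-1}X=\mathrm{low}(R^{-1}XR),\qquad \mathrm{low}[T_k,\mathcal AY]=\mathcal A[\Lambda_k,Y].$$

In particular $\|\mathcal A^{-1}\|_2\le\kappa(Z)$. For $X=\mathcal AY$ we obtain

$$\langle X,\mathscr T_\pi X\rangle\ge\frac{\gamma\|Y\|^2}{\kappa(Z)^2}\ge\frac{\gamma\|X\|^2}{\kappa(Z)^2\|\mathcal A\|_2^2}.$$

Summing (5) or (6) over the $d^2$ matrices $E=\mathbf e_a\mathbf e_b^*$ shows that some ordering has $\|\mathcal A\|_2^2\le d^2\,\Gamma(d,\kappa(Z))$. This proves the upper bound.

For the instances, take the single matrix $B\oplus(B+2I)$, where

$$B=\begin{pmatrix}0&h\\0&1\end{pmatrix},\qquad Z=\begin{pmatrix}1&1\\0&1/h\end{pmatrix}\oplus\begin{pmatrix}1&1\\0&1/h\end{pmatrix}.$$

Then $\gamma=1$ and $\kappa(Z)=\Theta(h)$ as $h\to\infty$. In the natural ordering, let $X$ vanish outside its lower left block $\left(\begin{smallmatrix}-h&-2h^2\\2&h\end{smallmatrix}\right)$. The commutator has a single nonzero entry, equal to $6$, so $\|\mathscr T_\pi^{-1}\|_2\ge h^4/9$.

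In an arbitrary ordering, let $\lambda$ be the first eigenvalue and $T'$ the trailing $3\times3$ block of $T_1$. The invertible map $X\mapsto\mathrm{low}[T_1,X]$ acts on the first column as $T'-\lambda I$. The $2\times2$ summand that does not contain the first eigenvector is the restriction of $T'$ to an invariant subspace, and its resolvent at $\lambda$ has norm at least $h/6$. Hence $\|\mathscr T_\pi^{-1}\|_2\ge h^2/36$. ∎

## 4. Worst-case instances

We now prove the lower bounds in Theorem 2.

### 4.1. Reduction to orderings

**Lemma 7.** *If $Z$ has size at most $d$, $\kappa(Z)\le\kappa$ and $\sum_k\|E_k\|^2=1$, then*

$$C_{\mathbb F}(d,\kappa)\ge\min_\pi\sum_k\|\mathrm{low}(U_\pi^*ZE_kZ^{-1}U_\pi)\|^2 . \tag{11}$$

*Proof.* Passing to $Z\oplus\|Z\|_2I$ and $E_k\oplus0$ changes neither $\kappa(Z)$ nor the right side, so we may assume that the size is $d$. To the matrices $ZE_kZ^{-1}$ add the noiseless matrix $sZ\,\mathrm{diag}(1,\dots,d)Z^{-1}$. The minimum of (2) is at most $C_{\mathbb F}(d,\kappa)$ for all $s$. As $s\to\infty$, any limit point of the minimizers must triangularize $Z\,\mathrm{diag}(1,\dots,d)Z^{-1}$. It therefore equals some $U_\pi$ up to column phases, and (11) follows by continuity. ∎

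Taking $Z=I$ and a symmetric $E$ with zero diagonal gives $C_{\mathbb F}(d,\kappa)\ge1/2$ for $d\geq 2$.

Let $P_j$ project onto the first $j$ columns of $U_\pi$. In both constructions below, the sum in (11) has the form

$$\sum_{j=1}^{d-1}a_j(b_j-b_{j-1})=\text{area of }\bigcup_j\,[0,a_j]\times[0,b_j], \tag{12}$$

with $a_j$ nonincreasing, $b_j$ nondecreasing and $b_0=0$.

### 4.2. A weighted cycle

Let $0<\rho\le1$ and $\Sigma=\mathrm{diag}(1,\rho,\dots,\rho^{d-1})$. Let $L$ be the lower shift matrix, and let $\Phi$ be a unitary matrix that diagonalizes the cyclic shift $L+\mathbf e_1\mathbf e_d^*$. Put

$$Z=\Sigma\Phi,\qquad E=\Phi^*\mathbf e_1\mathbf e_d^*\Phi .$$

Then $\kappa(Z)=\rho^{1-d}$, $\|E\|=1$ and $ZEZ^{-1}=\rho^{1-d}\mathbf e_1\mathbf e_d^*$. Thus (12) holds with $a_j=\|P_j^\perp\mathbf e_1\|^2$ and $b_j=\rho^{2-2d}\|P_j\mathbf e_d\|^2$.

Every $U_\pi$ triangularizes

$$\Sigma(L+\mathbf e_1\mathbf e_d^*)\Sigma^{-1}=\rho L+\rho^{1-d}\mathbf e_1\mathbf e_d^*,$$

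whose eigenvalues have modulus one. The leading $j\times j$ block of the triangular form and the complementary trailing block therefore have determinants of modulus one. Each block is a matrix of spectral norm at most $\rho$ plus a matrix of rank at most one, so all its singular values except the first are at most $\rho$. This gives

$$1\le\rho^{j-1}\big(\rho+\sqrt{b_j}\big),\qquad 1\le\rho^{d-j-1}\big(\rho+\rho^{1-d}\sqrt{a_j}\big).$$

Equivalently,

$$a_j\ge\underline a_j=\rho^{2j}(1-\rho^{d-j})^2,\qquad b_j\ge\underline b_j=\rho^{2-2j}(1-\rho^j)^2 .$$

Since $\underline b_{j-1}\le\rho^2\underline b_j$, the area (12) is at least

$$(1-\rho^2)\sum_{j=1}^{d-1}\underline a_j\underline b_j\ge\rho^2(1-\rho^2)\sum_{j=1}^{d-1}(1-2\rho^j-2\rho^{d-j})\ge\rho^2(1-\rho^2)(d-1)-8 . \tag{13}$$

The choice $\rho^2=1/2$ gives $(d-1)/4-8$. The choice $\rho=\kappa^{-1/(d-1)}$ gives $2\ln\kappa-8$ in the limit $d\to\infty$. For general $d$ and $\kappa$, take the larger of these two values of $\rho$. Since $1-\rho^2\ge2\rho^2\ln(1/\rho)$, the bound (13) is at least

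$$\tfrac12\min\big\{\tfrac{\ln2}{2}(d-1),\ \ln\kappa\big\}-8 .$$

Together with $C_{\mathbb C}\ge1/2$, this proves the complex case.

### 4.3. A real instance

The eigenvectors of the cycle are complex, so over $\mathbb R$ we use a random construction. Let

$$m=\lceil\ln d\rceil,\qquad q=\big\lfloor\tfrac13\min\{d/m,\ 1+\log_2\kappa\}\big\rfloor .$$

If $q=0$, the bound $C_{\mathbb R}\ge1/2$ suffices. Otherwise we prove a lower bound proportional to $q$. By Lemma 7 we may reduce the dimension to $d=3qm$, which preserves $m\ge\ln d$.

Split the coordinates into $3q$ consecutive *levels* of size $m$. Let $\Sigma$ be diagonal and equal to $2^{-l}$ on level $l$, let $V$ be a Haar orthogonal matrix, and put $Z=\Sigma V$. Then $\kappa(Z)\le\kappa$. As perturbations we take the $d^2$ matrices $\mathbf e_a\mathbf e_b^T/d$, so that (12) holds with

$$a_j=\|P_j^\perp\Sigma\|^2/d,\qquad b_j=\|\Sigma^{-1}P_j\|^2/d .$$

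**Test subspaces.** Fix an ordering and a level $l$ with $q\le l\le2q$. Let $\mathcal V_l$ be the span of the first $lm$ columns of the reordered $V$. Let $Y_l$ be an orthonormal basis of the vectors in $\mathcal V_l$ that vanish on the levels below $l$. Let $X_l$ be an orthonormal basis of the vectors in $\mathcal V_l^\perp$ that vanish on the levels above $l+1$. Almost surely both have $m$ columns. Put

$$\theta_l=4^l\|\Sigma Y_l\|^2,\qquad\theta_l'=4^{-l-1}\|\Sigma^{-1}X_l\|^2 .$$

The columns of $\Sigma Y_l$ lie in the range of $P_{lm}$. Hence $d\,b_{lm}\ge\mathrm{Tr}\,(Y_l^T\Sigma^2Y_l)^{-1}\ge m^2/\|\Sigma Y_l\|^2$. The columns of $\Sigma^{-1}X_l$ lie in the range of $P_{lm}^\perp$, and the same argument applies to $a_{lm}$. We obtain

$$b_{lm}\ge\frac{4^lm^2}{d\,\theta_l},\qquad a_{lm}\ge\frac{4^{-l-1}m^2}{d\,\theta_l'} . \tag{14}$$

**A tail bound for one ordering.** Write $\theta_l=\sum_{g\ge0}4^{-g}\theta_{l,g}$, where $\theta_{l,g}$ is the squared norm of the block of $Y_l$ on level $l+g$, taken to be zero beyond the last level. Let $\mathcal F_l$ be generated by the rows of $V$ on levels $1,\dots,l$.

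The matrix $Y_l$ is the product of the first $lm$ reordered columns of $V$ with an $\mathcal F_{l-1}$-measurable orthonormal kernel basis. Hence $\theta_{l,g}$ is $\mathcal F_{l+g}$-measurable. Given $\mathcal F_{l-1}$, rotational invariance of the remaining rows makes the nonzero part of $Y_l$ a uniform $D\times m$ matrix with orthonormal columns, where $D=d-(l-1)m$.

We compare it with a Gaussian matrix, as in Tropp (2012). In the QR factorization of a standard Gaussian $D\times m$ matrix, the first factor is uniform and independent of the second. The mean of the second factor is diagonal, with entries $\mathbb E\chi_{D-i+1}\ge\sqrt{D-m}\ge\sqrt{d/3}$. Jensen's inequality gives

$$\mathbb E\big[\exp(d\,\theta_{l,g}/12)\mid\mathcal F_{l-1}\big]\le\mathbb E\exp(\chi^2_{m^2}/4)=2^{m^2/2}.$$

For a fixed $g$, let $\Theta$ be the sum of $\theta_{l,g}$ over the $l\in[q,2q]$ in one residue class modulo $g+1$. Successive conditioning yields $\mathbb E\exp(d\,\Theta/12)\le2^{(q+1)m^2/2}\le\mathrm e^{dm}$.

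The sum $\sum_l\theta_l$ is a positive combination of these class sums, with total weight $\sum_g(g+1)4^{-g}=16/9$. By convexity, $\mathbb E\exp(\frac{3d}{64}\sum_l\theta_l)\le\mathrm e^{dm}$, and so

$$\Pr\Big(\sum_l\theta_l>64m\Big)\le\mathrm e^{-2dm}\le d^{-2d}.$$

Reversing the rows and columns of the reordered $V$ exchanges $\theta_l'$ and $\theta_{3q-l}$. The same bound therefore holds for $\sum_l\theta_l'$.

**All orderings.** Since $2\,d!\,d^{-2d}<1$, some $V$ satisfies $\sum_l(\theta_l+\theta_l')\le128m$ for every ordering. For each ordering, at least $q/2$ levels then have $\theta_l+\theta_l'\le256m/q=768m^2/d$. By (14), for each such level the region in (12) contains the rectangle

$$\big[0,\ 4^{-l-1}/768\big]\times\big(4^{l-1}/768,\ 4^l/768\big].$$

These rectangles are disjoint, and each has area $\frac3{16}\,768^{-2}$. Lemma 7 gives $C_{\mathbb R}\ge\frac3{32}\,768^{-2}q$, which completes the proof of Theorem 2. ∎

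## 5. Conclusions

Replacing nonorthogonal joint diagonalization by joint Schur decomposition multiplies the optimal residual by at most a constant times $\min\{d,1+\ln\kappa\}$. The polynomial loss of a plain QR step comes from the choice of ordering. The logarithmic rate is optimal over both fields, and the linear rate is optimal over $\mathbb C$. Over $\mathbb R$ the condition-free price lies between orders $d/\ln d$ and $d$, and we leave this gap open.
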